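\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Order-Invariant Streaming Algorithms Need\\ $\Omega(d\log d)$ Rows for Subset SVD Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subset $\epsilon$-coreset for Singular Value Decomposition (SVD) is a reweighted set of input rows in $\R^d$ that preserves the squared distance to every hyperplane within a $1\pm\epsilon$ factor.
Braverman, Feldman, Lang, Rus and Statman maintain one on a stream with $O(d\log(d/\delta)/\epsilon^2)$ rows and failure probability $\delta$, whereas $O(d/\epsilon^2)$ rows suffice offline.
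When its random numbers come from hashing, their algorithm is \emph{order-invariant}: for a fixed seed, it selects the same rows however the input is ordered.
We prove that every order-invariant algorithm needs $\Omega(\min\{d^2,\,d\log(d/\delta)/\epsilon\})$ rows of space, for $\epsilon\le1/2$ and $\delta\le1/4$.
Their bound is therefore optimal in this class for constant $\epsilon$ and $\delta\ge2^{-d}$.
The lower bound allows arbitrary data structures, and requires two orderings to agree only with probability $1-\delta$.
Without order-invariance it is false.
We also consider exactly order-invariant algorithms that keep real rows explicitly and must be correct at all $n$ times of a stream.
For constant $\epsilon$ and $d^3\le n\le 2^{\mathrm{poly}(d)}$ they need $\Theta(d\log n)$ rows, and on infinite streams no finite number is enough.
The main proof is a reduction to the parallel repetition theorem.
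\end{abstract}

\section{Introduction}

A coreset stands in for a dataset that is too large to keep.
For SVD, the most useful coresets consist of reweighted input rows, since these stay sparse and can be traced back to the records they came from.
In the \texttt{RAM} model, every matrix with $d$ columns has such a coreset of $O(d/\epsilon^2)$ rows~\cite{BSS12}.

Braverman, Feldman, Lang, Rus and Statman~\cite{BFLRS20} obtain a streaming algorithm by taking a \texttt{RAM} construction, sensitivity sampling, and reproducing it as the rows arrive.
The space does not depend on the length of the stream, but it inherits the $\log d$ factor of independent sampling.
This suggests looking for a better \texttt{RAM} construction to reproduce.
We show that, for constant $\epsilon$, no construction can be reproduced seed for seed in asymptotically less space.

An algorithm reproduces a \texttt{RAM} construction when its output depends only on the set of input rows and on the random seed.
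We call such an algorithm \emph{order-invariant}.
The property matters in its own right, because it lets servers that receive the same records in different orders report the same coreset.
It holds for the algorithm of~\cite{BFLRS20} once its random numbers are taken to be hash values of the rows.
It also holds for every linear sketch of the set of rows, and for every summary with an associative and commutative merge.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\epsilon\in(0,1/2]$, $\delta\in(0,1/4]$, and let $d$ exceed an absolute constant.
Suppose that for any two orderings of any input, with probability $1-\delta$ over a common seed, a streaming algorithm ends with space at most $m$ rows and selects the same input rows on both, and these rows support an $\epsilon$-coreset.
Then
\[
m=\Omega\Big(\min\Big\{d^2,\ \frac d\epsilon\log\frac d\delta\Big\}\Big).
\]
This holds whether we count the rows held or count all bits of memory in units of one row (Definition~\ref{def:space}), and it holds on streams of at most $d^2$ rows.
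\end{theorem}

Approximate agreement is no easier.
For a small constant $c>0$ and space $c\min\{d^2,d\log d/\epsilon\}$, a stream loses more than $d^{0.99}$ rows of the \texttt{RAM} coreset with all but exponentially small probability (Theorem~\ref{thm:robust}).

The guarantee in~\cite{BFLRS20} applies to each time separately.
A union bound makes it apply to all of the first $n$ times, but brings back a $\log n$ factor.
Theorem~\ref{thm:long} shows that an exactly order-invariant algorithm holding real rows must pay this factor for $d^3\le n\le2^{\mathrm{poly}(d)}$.
If it holds a bounded number of rows, then on some infinite stream it fails infinitely often, even for $d=2$.

Our results have two limits.
They do not cover algorithms for which only the \emph{distribution} of the output is independent of the order.
Also, below the cap of $d^2$ we show Theorem~\ref{thm:main} to be tight only when $\epsilon$ is constant or $\delta\le d^{-1/\epsilon}$.

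\section{Prior Work}

\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Method & Order-Invariant & Rows Held\\
\hline
Carath\'eodory's theorem (see~\cite{MJF19}) & No & $d(d+1)/2$\\
Merge-and-reduce with~\cite{BSS12} & No & $O(d\epsilon^{-2}\log^3n)$\\
The same after online sampling (0/1 rows, $n\le\mathrm{poly}(d)$) & No & $O(d\epsilon^{-2}(\log\log d)^3)$\\
\cite{BFLRS20} with hashing & Yes & $O(d\epsilon^{-2}\log(d/\delta))$\\
\textbf{Theorem~\ref{thm:main}} & Yes & $\Omega(\min\{d^2,d\epsilon^{-1}\log(d/\delta)\})$\\
\hline
\end{tabular}
\end{center}

The closest work is~\cite{BFLRS20}.\footnote{That paper states its bound with $\log d$ in some places and $\log^2d$ in others. Its analysis gives $\log d$, and we compare with this stronger form.}
It measures its algorithm against the offline lower bound of $\Omega(d/\epsilon^2)$ rows, valid for $\epsilon\ge d^{-1/2}$ (see~\cite{BSS12,Bar26}).
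Logarithmic lower bounds are known under other restrictions: when a selected row can never be discarded~\cite{CMP16}, for averages of random spanning trees~\cite{KS18}, and for spanning forests under deletions~\cite{NY19}.
Our streams have no deletions, and our algorithms may discard and reweight freely.

A recent line of work passes an online sample through a merge-and-reduce tree~\cite{CWWZ25,CWXZ25,WWXZ26}.
On a 0/1 stream of length $\mathrm{poly}(d)$, the online sample has $O(d\epsilon^{-2}\log^2d)$ rows~\cite{CMP16,WY22}.
The tree then has depth $O(\log\log d)$, which gives the third line of the table.
Our hard inputs for the row count are streams of this kind.
So for constant $\epsilon$ and $\delta$, order-invariance raises the number of rows from $O(d(\log\log d)^3)$ to $\Theta(d\log d)$.
For $\delta=2^{-d}$ it raises it from $O(d\log^3d)$ to $\Theta(d^2)$.

Order-invariance is related to history independence~\cite{NT01}, symmetric streaming~\cite{FMSSS10}, pseudo-deterministic streaming~\cite{GGMW20} and replicability~\cite{ILPS22}.
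Unlike history independence, it places no condition on the memory contents.
Making a sample consistent by hashing is a classical idea, as in~\cite{Bro97}, and the game we use resembles correlated sampling~\cite{Hol09,BGHKRS20}.
We know of no earlier lower bound specific to order-invariant coresets.

\section{Our Techniques}

The first part of our stream has one random row from each of $q$ classes, where $q$ is a large multiple of $m$.
The algorithm must discard most of them.
The second part enlarges a few classes to $N\approx\epsilon m/d$ rows each.
The geometry is such that every coreset must contain a row from every enlarged class.

An ordinary algorithm just keeps one of the late rows.
An order-invariant algorithm must select the row named by its \texttt{RAM} construction, which does not know which of the $N$ rows came early.
With probability $2^{-O(N)}$, all $N$ rows are ones that the algorithm would have discarded had they come early.
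The named row is then the lost one with probability $1/N$.
This already gives $N=\Omega(\log(1/\delta))$.

To gain the $\log d$ we enlarge $\Omega(d)$ classes at once.
For independent sampling this is the coupon collector's argument.
A general algorithm, however, may try to make its failures in different classes happen together.
We regard the algorithm and the \texttt{RAM} construction as two players who share the seed but cannot communicate, and we exclude such coordination with the parallel repetition theorem.
The memory bound is shared among the repetitions, so we hide the enlarged classes at random to spread it evenly.

Section~\ref{sec:traps} builds the inputs and Section~\ref{sec:game} analyzes the game.
Section~\ref{sec:lower} proves the Main Theorem.
Section~\ref{sec:long} treats long and infinite streams, and Section~\ref{sec:upper} records the upper bounds that we match.

\section{Preliminaries}

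\textbf{Notation:}
A stream is a sequence $a_1,a_2,\ldots$ of distinct nonzero rows in $\R^d$, and we identify a matrix with its set of rows.
We write $\one_i$ for a standard basis vector and $\one_S$ for the indicator vector of a set $S$.
Logarithms are base 2, and $m$ is a positive integer.

\begin{definition}[Coreset for SVD]\label{def:coreset}
A set $Q\subseteq A$ \emph{supports an $\epsilon$-coreset} of $A$ if there are weights $w(a)\ge0$ such that for all $x\in\R^d$,
\[
(1-\epsilon)\sum_{a\in A}\ip ax^2\le\sum_{a\in Q}w(a)\ip ax^2\le(1+\epsilon)\sum_{a\in A}\ip ax^2 .
\]
\end{definition}

For a unit vector $x$, the term $\ip ax^2$ is the squared distance from $a$ to the hyperplane $x^\perp$.
Requiring affine hyperplanes too would only make the problem harder.
By summing, the inequalities remain true with any positive semidefinite quadratic form $f(a)$ in place of $\ip ax^2$.

\begin{definition}[Space]\label{def:space}
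A streaming algorithm has free access to a random seed $\omega$ that is independent of the stream.
\begin{itemize}
\item In the \emph{row model}, it holds a set $H_t\subseteq H_{t-1}\cup\{a_t\}$ at time $t$, with $H_0=\emptyset$, and outputs a subset of $H_t$. Its space is $|H_t|$. All other memory is free.
\item In the \emph{bit model}, entries lie in $\{0,\ldots,2^b-1\}$ for some $b\ge1$. The state is a bit string, which is any function of the previous state, $a_t$, $t$ and $\omega$. The output is a set of rows determined by the state, $t$ and $\omega$. The space is the length of the state divided by $db$.
\end{itemize}
\end{definition}

\begin{definition}[Order-Invariance]\label{def:inv}
An \emph{order-invariant $(\epsilon,\delta)$-algorithm with space $m$} satisfies the following for every finite $A$ and any two orderings of $A$.
With probability at least $1-\delta$ over a common seed, both runs end with space at most $m$, both output the same set $Q$, and $Q$ supports an $\epsilon$-coreset of $A$.
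An algorithm is \emph{exactly order-invariant} if the two outputs coincide for every seed.
\end{definition}

We do not ask for the weights to agree, or even to be computed.
A \emph{\texttt{RAM} construction} is any function $R(A,\omega)\subseteq A$ of the set $A$ and the seed.
Every streaming algorithm defines one: run it on $A$ in lexicographic order and intersect the output with $A$.

\section{Hard Inputs}\label{sec:traps}

In this section we build inputs on which a coreset is forced to use certain classes of rows.

\begin{definition}[Trap]
A \emph{$(q,N)$-trap} consists of disjoint classes $C_1,\ldots,C_q$ of nonzero rows, all of the same size $\Lambda\ge4N$, a symmetric and reflexive \emph{conflict} relation on $[q]$, and positive semidefinite quadratic forms $f_e,g_e$ for $e\in[q]$.
If no two distinct elements of $M\subseteq[q]$ conflict, an \emph{$M$-input} is a set with $N$ rows from $C_e$ for each $e\in M$ and one row from each other class.
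We require:
\begin{enumerate}
\item[(T1)] $f_e(a)\le g_e(a)$ for every row $a$ of a class other than $C_e$;
\item[(T2)] $(1-\epsilon)\sum_{a\in A}f_e(a)>(1+\epsilon)\sum_{a\in A}g_e(a)$ for every $M$-input $A$ and every $e\in M$.
\end{enumerate}
The trap is \emph{pointed} if some $v\in\R^d$ has $f_e(v)<g_e(v)$ for all $e$.
\end{definition}

\begin{fact}\label{fact:meet}
If $Q$ supports an $\epsilon$-coreset of an $M$-input $A$, then $Q$ meets $C_e$ for every $e\in M$.
\end{fact}
\begin{proof}
Otherwise (T1) gives $(1-\epsilon)\sum_Af_e\le\sum_Qwf_e\le\sum_Qwg_e\le(1+\epsilon)\sum_Ag_e$, contrary to (T2).
\end{proof}

From now on $\epsilon\le1/2$.
The first trap is the one used for the Main Theorem.

\begin{lemma}\label{lem:trap1}
Let $1\le k\le p<d/2$ and $N=\lceil2\epsilon k\rceil$.
Let $\mathcal L\subset\R^{d-2p}$ be a finite set of at least $4N$ labels.
There is a pointed $(pk,N)$-trap with rows of the form $(\one_i,\one_j,\ell)\in\R^p\times\R^p\times\mathcal L$, in which each class conflicts with at most $2k$ classes.
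\end{lemma}
\begin{proof}
Take a simple $k$-regular bipartite graph with $p$ vertices on each side.
The edge $e=(i,j)$ has the class $C_e=\{(\one_i,\one_j,\ell):\ell\in\mathcal L\}$, and edges conflict if they share an endpoint.
Let
\[
f_e(a)=\ip a{(\one_i,\one_j,0)}^2,\qquad g_e(a)=\ip a{(\one_i,-\one_j,0)}^2 .
\]
The two forms agree on all other classes.
On an $M$-input with $e\in M$ their sums are $4N+2(k-1)$ and $2(k-1)$.
So (T2) reads $(1-\epsilon)N>\epsilon(k-1)$, which holds.
Finally, take $v=(\one_{[p]},-\one_{[p]},0)$.
\end{proof}

The next two traps can have more than $d^2$ classes.
In both, all classes conflict, so $M$ has at most one element.

\begin{lemma}\label{lem:trap2}
Let $s\ge2$, $sp<d$ and $1\le k\le p^{s-1}$. There is a pointed $(pk,6sk)$-trap in $\R^d$.
\end{lemma}
\begin{proof}
Index the classes by the union of $k$ cosets of the subgroup generated by $(1,\ldots,1)$ in $\mathbb Z_p^s$.
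Each symbol then occurs at each position in exactly $k$ of the $pk$ indices.
The class of $\alpha$ consists of the rows $(\one_{\alpha_1},\ldots,\one_{\alpha_s},\ell)$ with $\ell\in[4N]$, padded with zeros, where $N=6sk$.
Writing $a_{i,j}$ for coordinate $j$ of block $i$, let
\[
f_\alpha(a)=a_{1,\alpha_1}^2,\qquad g_\alpha(a)=\sum_{i=2}^s(a_{1,\alpha_1}-a_{i,\alpha_i})^2 .
\]
On another class, either $f_\alpha=0$, or $f_\alpha=1$ and some term of $g_\alpha$ equals 1.
This is (T1).
On an $\{\alpha\}$-input, $\sum f_\alpha\ge6sk$ and $\sum g_\alpha\le2(s-1)k$, which gives (T2).
Let $v$ be zero on the first block and one elsewhere.
\end{proof}

\begin{lemma}\label{lem:trap3}
For every $q\ge1$ and $d\ge2$ there is a pointed $(q,28q^3)$-trap in $\R^d$.
\end{lemma}
\begin{proof}
We use only the first two coordinates $(x,y)$.
Let $N=28q^3$ and $C_e=\{(1,\,3e+\ell/(4N)):\ell\in[4N]\}$.
Let $f_e=4x^2$, $g_e=(y-3ex)^2$ and $v=(0,1)$.
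On other classes $4\le g_e\le9q^2$, and on $C_e$ we have $g_e\le1$.
Hence (T1) holds, and (T2) follows from $\frac12\cdot4N>\frac32(N+9q^3)$.
\end{proof}

\section{A Two-Player Game}\label{sec:game}

We begin with a single class, identified with $[\Lambda]$.
In the next lemma, $D$ is the set of rows that would be discarded, $x$ is the early row, and $y$ is the row named by the \texttt{RAM} construction.

\begin{lemma}\label{lem:one}
Let $\Lambda\ge4N$.
Let $V$ be a random variable, and let $D(V)\subseteq[\Lambda]$ satisfy $\E|D(V)|\ge\Lambda/2$.
Independently of $V$, draw a uniform $N$-subset $Y$ of $[\Lambda]$ and then a uniform $x\in Y$.
For every function $y=y(V,Y)\in Y$,
\[
\Pr(x=y\text{ and }x\in D(V))\ge8^{-N}.
\]
\end{lemma}
\begin{proof}
Write $t_+=\max\{t,0\}$. We have
\[
\Pr(Y\subseteq D\mid V)=\prod_{i=0}^{N-1}\frac{(|D|-i)_+}{\Lambda-i}\ge\Big(\frac{|D|}\Lambda-\frac14\Big)_+^N .
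\]
The right side is convex and non-decreasing in $|D|$, so Jensen's inequality gives $\Pr(Y\subseteq D)\ge4^{-N}$.
Given $(V,Y)$, the event $x=y$ has probability $1/N\ge2^{-N}$.
\end{proof}

In a two-player game, a referee draws a pair of questions from a known finite distribution and sends one to each player.
The players answer without communicating, and a predicate of the questions and answers decides whether they win.
The \emph{value} is the best winning probability, and shared randomness does not increase it.

\begin{theorem}[Parallel Repetition~\cite{Raz98}, in the form of~\cite{Hol09}]\label{thm:rep}
Let a game have value $\nu$ and answer sets $\mathcal A,\mathcal B$.
Players who receive the questions of $u$ independent copies at once win all of them with probability at most
$\big(1-(1-\nu)^3/6000\big)^{u/\log(|\mathcal A||\mathcal B|)}$.
\end{theorem}

\begin{definition}[Selection Game]
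Let $\Lambda\ge4N$ and $r=64N$.
Independently for each $j\in[r]$, the referee draws a uniform $N$-subset $Y_j$ of $[\Lambda]$ and a uniform $x_j\in Y_j$.
The \emph{streaming player} receives $(x_1,\ldots,x_r)$ and answers with a set $K\subseteq[r]$ of size at most $r/2$.
The \emph{\texttt{RAM} player} receives $(Y_1,\ldots,Y_r)$ and names an element $y_j\in Y_j$ for each $j$, by giving its rank in $Y_j$.
They win if $j\in K$ whenever $y_j=x_j$.
\end{definition}

\begin{lemma}\label{lem:game}
The probability of winning all of $u$ independent selection games is at most $\exp(-\gamma u)$, where $\gamma=2^{-28N}$.
\end{lemma}
\begin{proof}
Fix deterministic strategies for one game.
Some $j$ has $\Pr(j\notin K)\ge1/2$.
Apply Lemma~\ref{lem:one} with $V=(x_i,Y_i)_{i\ne j}$, and with $D(V)$ the set of values of $x_j$ for which $j\notin K$.
This shows that the value is at most $1-8^{-N}$.
There are at most $2^rN^r\le2^{64N^2}$ pairs of answers.
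The result follows from Theorem~\ref{thm:rep}, because $6000\cdot64N^2\le2^{19N}$.
\end{proof}

\section{Streaming Lower Bound}\label{sec:lower}

The Main Theorem is a consequence of the following statement, in which the stream only has to recover most of the \texttt{RAM} coreset.

\begin{theorem}\label{thm:robust}
There are absolute constants $c,C,d_0>0$ with the following property.
Let $d\ge d_0$, $\epsilon\in(0,1/2]$, $m\le cd^2$ and
\[
z=d\cdot2^{-C(1+\epsilon m/d)} .
\]
Take any streaming algorithm and any \texttt{RAM} construction $R$ with a common seed.
There are a stream of at most $d^2$ rows, with row set $A$, and a time $q$, such that the probability that
\begin{enumerate}
\item the space at time $q$ is at most $m$,
\item $R(A,\omega)$ supports an $\epsilon$-coreset of $A$, and
\item the final output $Q$ satisfies $Q\subseteq A$ and $|R(A,\omega)\setminus Q|\le z$
\end{enumerate}
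is at most $\exp(-z)$ in the row model, and at most $\exp(-z)+2^{-d/7}$ in the bit model.
In the row model, every row of the stream is a 0/1 vector with three ones.
\end{theorem}

Fix a $(q,N)$-trap in which each class conflicts with at most $\Delta$ classes.
Put $r=64N$ and $u=\lfloor q/(2r\Delta)\rfloor$.
We generate a random stream in three steps.
\begin{enumerate}
\item Draw a uniform row $X_e\in C_e$ for each $e\in[q]$ independently, and present $X=(X_1,\ldots,X_q)$.
\item Independently of $X$, draw the \emph{special} classes $e_1,\ldots,e_{ur}$ in turn, each uniformly among the classes that conflict with no earlier one. There are always at least $q/2$ choices.
\item For each special class $e$, draw a uniform $(N-1)$-subset of $C_e\setminus\{X_e\}$. Present these \emph{late} rows in lexicographic order.
\end{enumerate}
The resulting set $A$ is an $M$-input for $M=\{e_1,\ldots,e_{ur}\}$.
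In the next lemma, $H$ stands for the classes whose early rows are remembered.

\begin{lemma}\label{lem:many}
Let $H=H(X,\omega)\subseteq[q]$ be any function, let $R=R(A,\omega)$ be any \texttt{RAM} construction, and let $0\le z\le u2^{-38N}$.
Let $\mathcal G$ be the event that $|H|\le q/32$, that $R$ meets every special class, and that at most $z$ classes $e\notin H$ have $X_e\in R$.
Then $\Pr(\mathcal G)\le\exp(-z)$.
\end{lemma}
\begin{proof}
Split $e_1,\ldots,e_{ur}$ into $u$ consecutive blocks of length $r$.
Call a block \emph{crowded} if more than $r/2$ of its classes lie in $H$.
Call it \emph{spoiled} if it is not crowded and contains a class $e\notin H$ with $X_e\in R$.
For disjoint $E,F\subseteq[u]$, let $\pi(E,F)$ be the probability that $\mathcal G$ holds, the set of crowded blocks is $E$, and the set of spoiled blocks is $F$.
This is zero unless $|F|\le z$.
We bound it in two ways.

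First, condition on $(X,\omega)$ with $|H|\le q/32$.
Given the earlier special classes, each $e_j$ lies in $H$ with probability at most $1/16$.
So, given the earlier blocks, a block is crowded with probability at most $2^r16^{-r/2}=\theta^2$, where $\theta=2^{-32N}$.
Hence
\begin{equation}\label{eq:crowd}
\pi(E,F)\le\theta^{2|E|}.
\end{equation}

Second, we use $H$ and $R$ to play $u$ selection games, one for each block.
The players share $\omega$, the special classes, and the rows $X_e$ of the other classes.
They identify $C_{e_j}$ with $[\Lambda]$, and they treat the $j$th of the $ur$ question pairs as $X_{e_j}=x_j$ and $A\cap C_{e_j}=Y_j$.
This gives $(X,A)$ the distribution described above.
The streaming player knows $X$ and computes $H$.
In each block that is not crowded, this player answers with the positions whose classes lie in $H$, and in a crowded block with $\emptyset$.
The \texttt{RAM} player knows $A$, computes $R$, and names an element of $R\cap Y_j$ whenever there is one.

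On $\mathcal G$, they win every block that is neither crowded nor spoiled.
Indeed, in such a block $y_j=x_j$ implies $X_{e_j}\in R$, and therefore $e_j\in H$.
For fixed $E$ and $F$, the questions of the blocks in $E\cup F$ can be added to the shared randomness.
Lemma~\ref{lem:game} then gives
\begin{equation}\label{eq:win}
\pi(E,F)\le\exp\big(-\gamma(u-|E|-|F|)\big).
\end{equation}

Take the geometric mean of \eqref{eq:crowd} and \eqref{eq:win}, and multiply by $\theta^{|F|-z}$, which is at least 1 when $|F|\le z$.
Summing over all disjoint $E,F$ yields
\[
\Pr(\mathcal G)\le\theta^{-z}\big(2\theta+\exp(-\gamma/2)\big)^u\le\theta^{-z}\exp(-\gamma u/8).
\]
Here we used $\exp(-\gamma/2)\le1-\gamma/4$ and $2\theta\le\gamma/8$.
Finally, $\theta^{-z}\le\exp(23Nz)$, while $\gamma u/8\ge2^{7N}z\ge128Nz$.
\end{proof}

An algorithm in the bit model need not hold any row explicitly.
When the classes are large, it nevertheless behaves as if it held a small set of them.

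\begin{lemma}\label{lem:bits}
Suppose that $\log\Lambda\ge512$, that $q\ge256$, and that the random stream has at most $d^2$ rows.
For every algorithm in the bit model there is a function $H(X,\omega)\subseteq[q]$ such that both of the following hold, except with probability $3d^2\Lambda^{-1/2}$.
\begin{enumerate}
\item $|H|\le q/32$.
\item If the state at time $q$ has at most $(q\log\Lambda)/128$ bits and the final output $Q$ has at most $d^2$ rows, then $e\in H$ whenever $X_e\in Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\omega$.
Let $\sigma$ be the state at time $q$ if it meets the length bound, and $\bot$ otherwise.
It takes at most $2\Lambda^{q/128}$ values.
Call $a\in C_e$ \emph{likely} for $\sigma$ if $\Pr(X_e=a\mid\sigma)\ge\Lambda^{-1/2}$.
Each class has at most $\Lambda^{1/2}$ likely rows.
Let $H$ be the set of $e$ such that $X_e$ is likely for $\sigma$.

For a fixed value of $\sigma$ and a fixed $I\subseteq[q]$, the unconditional probability that all $X_e$ with $e\in I$ are likely for that value is at most $\Lambda^{-|I|/2}$.
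A union bound gives
\[
\Pr(|H|>q/32)\le2\Lambda^{q/128}\cdot2^q\cdot\Lambda^{-q/64}\le\Lambda^{-q/256}\le\Lambda^{-1}.
\]

For the second claim, modify Step 3 by drawing the late rows from all of $C_e$.
The two experiments can be coupled to agree except with probability $d^2/\Lambda$.
In the modified one, the late rows are independent of $X$.
Condition on them and on $\sigma\ne\bot$, which determines $Q$.
A row of $Q\cap C_e$ that is not likely equals $X_e$ with probability less than $\Lambda^{-1/2}$.
A union bound over at most $d^2$ rows finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Use Lemma~\ref{lem:trap1} with $p=\lfloor d/3\rfloor\ge d/4$ and $k=\lceil512m/p\rceil$.
Then $q=pk\ge512m$ and
\begin{equation}\label{eq:N}
N=\lceil2\epsilon k\rceil\le2+4096\,\epsilon m/d .
\end{equation}
For small $c$ and large $d_0$ we have $k\le p$ and $N\le p/256$.
As labels, take the standard basis vectors of $\R^{d-2p}$ in the row model, and all of $\{0,\ldots,2^b-1\}^{d-2p}$ in the bit model.
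In both cases $\Lambda\ge p\ge4N$.
With $\Delta=2k$,
\[
u=\Big\lfloor\frac p{256N}\Big\rfloor\ge\frac d{2048N}\ge d\,2^{-11N}.
\]
So $z\le d\,2^{-49N}\le u2^{-38N}$ for $C=49\cdot4096$.
The stream has at most $p^2+pN/4\le d^2$ rows.

In the row model, let $H$ be the set of classes whose row is held at time $q$.
A row $X_e$ with $e\notin H$ cannot appear in $Q$.
By Fact~\ref{fact:meet}, the three conditions of the theorem imply $\mathcal G$.
By Lemma~\ref{lem:many}, they hold with probability at most $\exp(-z)$.

In the bit model, $\log\Lambda\ge db/3$, so $mdb\le(q\log\Lambda)/128$.
Take $H$ from Lemma~\ref{lem:bits}.
The three conditions imply $\mathcal G$ outside an event of probability $3d^22^{-d/6}\le2^{-d/7}$.

These probabilities are over both the stream and the seed, so some fixed stream satisfies the same bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $m\le cd^2$, and apply Theorem~\ref{thm:robust} with the \texttt{RAM} construction defined by the algorithm.
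By Definition~\ref{def:inv}, used for the first $q$ rows and for $A$, the three conditions hold with probability at least $1-2\delta$.
Put $\delta'=\max\{\delta,2^{-d/7}\}\le1/4$.
Then $\exp(-z)\ge1-3\delta'\ge\exp(-6\delta')$, and so
\[
C(1+\epsilon m/d)\ge\log\frac d{6\delta'} .
\]
For large $d$ this gives $m\ge\frac d{2C\epsilon}\log(d/\delta')$.
If $\delta'\ne\delta$, the right side is $\Omega(d^2)$.
\end{proof}

Lemma~\ref{lem:many} also applies to graphs.
Here the rows are the vectors $\one_i-\one_j$ of the edges, and a \emph{cut sparsifier} has to satisfy Definition~\ref{def:coreset} only for $x\in\{0,1\}^d$.

\begin{corollary}
Let $d$ be large, $d^{-1/2}\le\epsilon\le1/2$ and $\delta\le1/4$.
In the row model, an order-invariant $(\epsilon,\delta)$-algorithm for cut sparsifiers of simple unweighted $d$-vertex graphs has space $\Omega(d\sqrt{\log d}/\epsilon)$.
\end{corollary}
\begin{proof}
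Let $N=\lfloor(\log d)/100\rfloor$, $\lambda=\lceil2\sqrt N\rceil$, $p=\lfloor d/(2\lambda)\rfloor$ and $k=\lfloor N/(4\epsilon)\rfloor\le p$.
Replace each vertex of the bipartite graph of Lemma~\ref{lem:trap1} by a group of $\lambda$ vertices, and keep the same conflicts.
The class of an edge $e$ consists of the $\lambda^2\ge4N$ possible edges between its two groups $S$ and $T$.
Let $f_e(a)=\ip a{\one_S}^2+\ip a{\one_T}^2$ and $g_e(a)=\ip a{\one_{S\cup T}}^2$.
These agree on other classes, and (T2) reads $(1-\epsilon)N>2\epsilon(k-1)$, which holds.
They involve only cuts, so Fact~\ref{fact:meet} applies to cut sparsifiers.
For large $d$ we have $u2^{-38N}\ge1$.
If $m\le pk/32$, then Lemma~\ref{lem:many} with $z=1$ gives $1-2\delta\le\exp(-1)$, which is false.
\end{proof}

\section{Long and Infinite Streams}\label{sec:long}

We now work in the row model with real entries.
An algorithm \emph{fails} at time $t$ if it holds more than $m$ rows, or if its output does not support an $\epsilon$-coreset of the first $t$ rows.

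\begin{theorem}\label{thm:long}
Let $\epsilon\in(0,1/2]$, and fix an integer $s\ge2$. In parts (a) and (b), let $d$ be sufficiently large in terms of $s$.
\begin{enumerate}
\item[(a)] For $\delta\le1/4$, an order-invariant $(\epsilon,\delta)$-algorithm has space $m=\Omega_s(\min\{d^s,\,d\log(1/\delta)\})$.
\item[(b)] Let $n\ge d^3$. Suppose that on every stream of at most $n$ rows, with probability at least $3/4$, an exactly order-invariant algorithm never fails. Then
\[
m=\Omega_s(\min\{d^s,\,d\log n\})\qquad\text{and}\qquad m=\Omega(\min\{d^2,\,d\log n/\epsilon\}).
\]
\item[(c)] For every $d\ge2$, every $m$ and every exactly order-invariant algorithm, there is an infinite stream on which the algorithm fails infinitely often with probability 1.
\end{enumerate}
\end{theorem}

In particular, a deterministic order-invariant algorithm cannot work with any bounded number of rows.
By contrast, an algorithm that applies Carath\'eodory's theorem to the matrices $aa^\top$ after each update stays exact forever with $d(d+1)/2$ rows.

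We prove the theorem by setting the same trap repeatedly.
Scaling up each new copy is not enough, because an old row could be given a large weight and used again.
A change of coordinates prevents this.

\begin{lemma}\label{lem:epoch}
Fix a pointed $(q,N)$-trap with $q\ge4m$, and a finite stream $B$, possibly empty.
There is a random continuation of $B$ by $q+N-1$ rows with the following property, where $A$ is the resulting set.
For every algorithm, every \texttt{RAM} construction $R$ and every fixed seed $\omega$, with probability at least $8^{-N}$ one of these events occurs:
\begin{enumerate}
\item more than $m$ rows are held after the first $q$ new rows;
\item $R(A,\omega)$ does not support an $\epsilon$-coreset of $A$;
\item the final output differs from $R(A,\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a linear functional $\phi$ with $\phi(v)=1$ and $\phi(a)\ne0$ for all $a\in B$.
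For $\eta>0$, the map $La=\eta\,\phi(a)v+\eta^2a$ is invertible.
As $\eta\to0$ we have $La\to0$ and $La/\eta\to\phi(a)v$.
Fix $\eta$ so small that the vectors $La$ with $a\in B$ lie in no class and satisfy $f_e<g_e$ for all $e$, and that adding them to any of the finitely many $M$-inputs preserves (T2).
The proof of Fact~\ref{fact:meet} then applies to the union of $L(B)$ with an $M$-input.
Coresets are preserved by invertible linear maps.
So we may present each trap row $a$ as $L^{-1}a$, and we suppress $L$ from now on.

Present uniform rows $X_1,\ldots,X_q$, one from each class.
Then draw a uniform $e\in[q]$ and present a uniform $(N-1)$-subset of $C_e\setminus\{X_e\}$.
If event 1 has probability at least $1/3$, we are done.
Otherwise, $X_e$ has been discarded after the first $q$ new rows with probability at least $\frac23\cdot\frac34=\frac12$.

Apply Lemma~\ref{lem:one} with $V=(e,(X_i)_{i\ne e})$, $Y=A\cap C_e$ and $x=X_e$.
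Let $D(V)$ be the set of values of $X_e$ that would have been discarded by that time.
Let $y$ be an element of $R(A,\omega)\cap Y$ if there is one, and any element of $Y$ otherwise.
With probability at least $8^{-N}$, the row $y$ has been discarded.
In that case event 3 occurs if $y\in R(A,\omega)$.
If not, then $R(A,\omega)$ misses $C_e$ and event 2 occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
In (a) and (b) we have $m\ge d$, since a coreset of the standard basis uses all its rows.
Let $p=\lfloor(d-1)/s\rfloor\ge d/(2s)$.
For the bounds involving $s$ we may assume $m\le p^s/4$.
Lemma~\ref{lem:trap2} with $k=\lceil4m/p\rceil$ then gives a trap with $4m\le q\le5m$ and $N\le60s^2m/d$.

(a) Apply Lemma~\ref{lem:epoch} with $B$ empty and with the \texttt{RAM} construction defined by the algorithm.
Averaging over seeds gives $2\delta\ge8^{-N}$.
Hence $N\ge\frac16\log(1/\delta)$.

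(b) For an exactly order-invariant algorithm and its own \texttt{RAM} construction, event 3 never occurs, and events 1 and 2 are failures.
Apply Lemma~\ref{lem:epoch} $T=\lfloor n^{1/3}\rfloor$ times in succession.
We may assume $m\le d\log n$.
Then $q+N\le n^{2/3}$ for large $d$, so the stream has at most $n$ rows.
The stream does not depend on the seed, and for each seed the probability of no failure is at most $(1-8^{-N})^T$.
This must be at least $3/4$, so $8^N>T$ and $N=\Omega(\log n)$.
That is the first bound.
For the second, assume $m\le cd^2$ and use the trap from the proof of Theorem~\ref{thm:robust}.
It has $q+N\le d^2\le n^{2/3}$, so again $N=\Omega(\log n)$, and \eqref{eq:N} gives the claim.

(c) Use Lemma~\ref{lem:trap3} with $q=4m$, and apply Lemma~\ref{lem:epoch} forever.
Given the seed and the earlier rows, each continuation contains a failure with probability at least $8^{-N}$.
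So there are almost surely infinitely many failures.
By Fubini's theorem, some fixed stream has this property for almost every seed.
\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

We finish by checking that the algorithm of~\cite{BFLRS20} lies in our class.
It keeps $\Psi=\sum_{a\in A}aa^\top$, from which it computes the rank $\rho$ and the sensitivities $\tau(a)=a^\top\Psi^+a$.
It runs $8k$ samplers.
Sampler $j$ gives each row a uniform number $U_j(a)\in[0,1)$, and it holds the row as long as $U_j(a)\le\tau(a)/(\tau(a)+\rho)$.
The output is the union of the samplers that hold exactly one row.

Let the seed supply the independent numbers $U_j(a)$, indexed by the row $a$ instead of its arrival time.
This does not change the distribution of any single run.
As rows arrive, $\tau(a)$ cannot increase and $\rho$ cannot decrease.
So a row is held exactly when it passes the current test, and the algorithm is exactly order-invariant.

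It is proved in~\cite[Section~7]{BFLRS20} that at any fixed time, except with probability $2\exp(-k/4)$, at most $16k$ rows are held and at least $k$ samplers hold exactly one row.
Given which samplers these are, their rows are independent draws from the distribution $\tau/\rho$.
With $k=O(d\log(d/\delta)/\epsilon^2)$ they support an $\epsilon$-coreset with probability $1-\delta$.

For constant $\epsilon\le1/2$, Theorems~\ref{thm:main} and~\ref{thm:long}(a) therefore show that the optimal space in the row model is
\[
\Theta(d\log(d/\delta))\qquad\text{for }2^{-\mathrm{poly}(d)}\le\delta\le1/4 .
\]
Taking $\delta=1/(4n)$ matches Theorem~\ref{thm:long}(b) for $d^3\le n\le2^{\mathrm{poly}(d)}$.
In the bit model, $\Psi$ takes $O(d^2(b+\log n))$ bits.
So Theorem~\ref{thm:main} is tight there too, for constant $\epsilon$, $\delta\ge2^{-d}$ and streams of polynomial length.

It is natural to ask whether the $1/\epsilon$ in Theorem~\ref{thm:main} could be $1/\epsilon^2$.
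A routine concentration argument shows that it cannot when $\delta$ is small.

\begin{fact}
For $d\ge2$, with probability $1-\delta$, a set of $k=O(d\log d/\epsilon^2+d\log(1/\delta)/\epsilon)$ independent draws from $\tau/\rho$ supports an $\epsilon$-coreset.
\end{fact}
\begin{proof}
Choose coordinates on the span of $A$ with $\Psi=I_\rho$.
The normalized draws $y_1,\ldots,y_k$ are unit vectors with $\E y_iy_i^\top=I/\rho$.
Suppose that no nonnegative combination of the $y_iy_i^\top$ is within $\epsilon$ of $I$ in operator norm.
By separation, some symmetric $Z$ has $y_i^\top Zy_i\le0$ for all $i$ and $\operatorname{tr}Z>\epsilon\|Z\|_*$, where $\|\cdot\|_*$ is the nuclear norm.
Let $\varphi_Z(y)=(y^\top Zy)_+$.
Since $\E\varphi_Z\ge\operatorname{tr}Z/\rho$, we can scale $Z$ so that $\E\varphi_Z=\epsilon/\rho$ and $\|Z\|_*\le1$.
Let $W$ be the supremum of $|\sum_i(\varphi_Z(y_i)-\E\varphi_Z)|$ over all $Z$ with these last two properties.
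We have shown that failure implies $W\ge\epsilon k/\rho$.

Symmetrization, contraction and Rudelson's inequality~\cite{Rud99} give
$\E W\le4\,\E\|\sum_i\xi_iy_iy_i^\top\|=O(\sqrt{k\log d/\rho})$
for $k\ge\rho\log d$, where the $\xi_i$ are random signs.
The functions $\varphi_Z$ take values in $[0,1]$ and have variance at most $\epsilon/\rho$.
So Talagrand's inequality~\cite{Bou02} gives, with probability $1-\delta$,
\[
W\le2\,\E W+O\Big(\sqrt{(\epsilon k/\rho)\log(1/\delta)}+\log(1/\delta)\Big).
\]
For a large enough constant in $k$, this is less than $\epsilon k/\rho$.
\end{proof}

Suitable weights can be found from $\Psi$ by semidefinite programming.
Hence the optimal order-invariant space in the row model is $\Theta(d\log(1/\delta)/\epsilon)$ whenever $\epsilon\le1/2$ and $2^{-\epsilon d}\le\delta\le d^{-1/\epsilon}$.

\end{document}
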